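# A switching extragradient method for a finite family of strongly pseudomonotone equilibrium problems: compactness and dimension of the cluster set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We run the inertial extragradient method with diminishing, non-summable step sizes on a finite family of strongly pseudomonotone Lipschitz-type equilibrium problems in a real Hilbert space, using one member per iteration. We assume neither a common solution nor any monotonicity of the sum. Under an additional local Lipschitz condition with linear growth, the iterates are relatively compact in norm for every switching rule, and the possible limits are exactly the weak Pareto equilibria of the family. Suppose further that the members are used with fixed long-run frequencies, that the cluster set lies in the interior of the feasible set, and that the bifunctions are smooth near it. Then its upper box dimension is at most $1+(k_1+k_2)/\gamma$, where $\gamma$ is the modulus of strong pseudomonotonicity and $k_1,k_2$ are the Lipschitz-type constants. This bound is independent of the size of the family and of the dimension of the space, and it is sharp at every integer value $d\geqslant2$. Two problems used alternately can already produce a torus of any dimension as the cluster set.

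**Keywords:** Equilibrium problem, strongly pseudomonotone bifunction, extragradient method, switching rule, box dimension.

**2020 MSC:** 47J25, 47J20, 90C33, 37C45.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $\mathbb E$, and let $f:\mathbb E\times\mathbb E\to\mathbb R$ vanish on the diagonal of $K$. The *equilibrium problem* of Blum and Oettli [5] reads:

$$\text{Find } x^*\in K \text{ such that } f(x^*,y)\geqslant0,\ \forall y\in K. \tag{EP}$$

It includes convex minimization, variational inequalities and Nash games.

For strongly pseudomonotone $f$, Hieu [10] showed that the extragradient method converges strongly with diminishing, non-summable step sizes, so that no constant of $f$ has to be known. Rehman, Pakkaranang, Hussain and Wairojjana [18] added an inertial term:

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\arg\min\{\lambda_nf(w_n,y)+\frac12\|w_n-y\|^2:y\in K\},\\ x_{n+1}=\arg\min\{\lambda_nf(y_n,y)+\frac12\|w_n-y\|^2:y\in K\}.\end{cases}$$

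Their title speaks of a *family* of problems, meaning a class, and each run uses one bifunction. Their step sizes, however, are exactly those of incremental methods. This suggests taking the word literally. *What remains of the strong convergence theorem if each iteration uses one of several bifunctions $f_1,\dots,f_m$?*

The results for families that we know of assume more. The members are monotone or convex [4, 17], or they have a common solution [11, 13], or their sum is strongly pseudomonotone [2]. Without such hypotheses there is no point that all members attract, and pseudomonotonicity is not preserved by sums.

In this paper, we answer the question for a constant inertial parameter. We work under the hypotheses of [18] and a local Lipschitz condition with linear growth (Assumption 1).

- For every switching rule, the iterates are relatively compact in norm (Theorem 3.5). The possible limits are exactly the weak Pareto equilibria (Theorem 3.6).
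- For rules with fixed long-run frequencies, such as the cyclic order with nonincreasing steps, the cluster set $\Omega$ satisfies
$$\overline{\dim}_B\,\Omega\leqslant1+\frac{k_1+k_2}{\gamma},$$
provided that $\Omega\subset\operatorname{int}K$ and the bifunctions are smooth near $\Omega$ (Theorem 3.10).
- For every integer $d\geqslant2$, such rules can produce dimension $d$ as soon as the right-hand side exceeds $d$ (Theorem 4.2). The cyclic order itself can then produce a torus of dimension $d-1$. With no restriction on the constants, two members suffice for a torus of any dimension (Theorem 4.4).

Several ingredients are borrowed. The energy estimate adapts those of [1, 18], and the passage to an averaged flow is the ODE method [3]. Bounding dimension through contraction of volumes is due to Douady and Oesterlé [8]; see [6, 19] for box dimension. Positivity of the derivative of a pseudomonotone map $G$ on $G(x)^\perp$ appears in [15]. Our observation is that this property, which averaging destroys, implies a trace inequality, which averaging preserves. The examples are in the spirit of Debreu's decomposition of excess demand [7].

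Section 2 collects definitions and lemmas. Section 3 contains the algorithm and its analysis, and Section 4 contains the examples.

## 2. Preliminaries

**Definition 2.1.** A bifunction $f$ is *$\gamma$-strongly pseudomonotone* on $K$, where $\gamma>0$, if
$$f(x,y)\geqslant0\Longrightarrow f(y,x)\leqslant-\gamma\|x-y\|^2,\quad\forall x,y\in K.$$
An operator $G$ has this property if $f(x,y)=\langle G(x),y-x\rangle$ does. The set of *weak Pareto equilibria* of $f_1,\dots,f_m$ is
$$\mathcal P=\{x\in K:\max_if_i(x,y)\geqslant0,\ \forall y\in K\}.$$

For monotone operators, the set $\mathcal P$ is studied in [12] and the references there.

For a compact set $\Omega$, let $N(\delta)$ be the least number of closed balls of radius $\delta$, centred in $\Omega$, that cover $\Omega$. The *upper box dimension* is
$$\overline{\dim}_B\,\Omega=\limsup_{\delta\to0}\frac{\log N(\delta)}{\log(1/\delta)}.$$
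It dominates the Hausdorff dimension. For a bounded linear operator $J$ and a finite-dimensional subspace $F$, put $\operatorname{tr}_FJ=\sum_l\langle Je_l,e_l\rangle$, where $\{e_l\}$ is any orthonormal basis of $F$.

The next three lemmas are standard.

**Lemma 2.2.** *Let $h:K\to\mathbb R$ be convex and lower semicontinuous, and let $x$ minimize $h+\frac12\|w-\cdot\|^2$ on $K$. Then $h(y)-h(x)\geqslant\langle w-x,y-x\rangle$ for all $y\in K$.*

**Lemma 2.3.** *Suppose that $F_{n+1}\leqslant(1-\tau_n)F_n+\tau_n\varepsilon_n$ and $\tau_n\in[0,1]$ for large $n$, with $\sum\tau_n=\infty$. Then $\limsup F_n\leqslant\limsup\varepsilon_n$.*

**Lemma 2.4** (Liouville's formula, [19, Chapter V])**.** *Let $J(t)$ be a norm-continuous family of bounded operators. Let $v_1,\dots,v_j$ be linearly independent solutions of $\dot v=-J(t)v$, with span $F(t)$. The volume $\operatorname{vol}(t)$ of the parallelepiped they generate satisfies $\frac{d}{dt}\log\operatorname{vol}(t)=-\operatorname{tr}_{F(t)}J(t)$.*

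**Assumption 1.** There are positive constants $\gamma,k_1,k_2,\Lambda$ such that every $f\in\{f_1,\dots,f_m\}$ satisfies:

(f1) $f(x,x)=0$ on $K$, and $f$ is $\gamma$-strongly pseudomonotone on $K$;

(f2) $f(x,z)\leqslant f(x,y)+f(y,z)+k_1\|x-y\|^2+k_2\|y-z\|^2$ for all $x\in\mathbb E$ and $y,z\in K$;

(f3) $f(x,\cdot)$ is convex and subdifferentiable on $K$ for all $x\in\mathbb E$;

(f4) $|f(x,y)-f(x',y')|\leqslant\Lambda R(\|x-x'\|+\|y-y'\|)$ whenever $R\geqslant1$ and $x,y,x',y'\in K$ have norm at most $R$.

Conditions (f1)–(f3) are those of [18]. We allow $x\notin K$ in (f2) and (f3) because $w_n$ may leave $K$. The additional condition (f4) holds for both models in [18], namely Lipschitz variational inequalities and the quadratic Nash–Cournot bifunction.

Part (ii) of the next lemma is known [16]; we include the short proof.

**Lemma 2.5.** *Let $f$ satisfy (f1)–(f3).*

(i) *If $x\in K$ does not solve (EP), there are points $z\in K$ arbitrarily close to $x$ with $f(z,x)>0$.*

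(ii) *(EP) has a solution $p$, and $f(y,p)\leqslant-\gamma\|y-p\|^2$ for all $y\in K$.*

*Proof.* (i) Take $q\in K$ with $f(x,q)<0$, and put $z=x+s(q-x)$. By (f2) and convexity,
$$f(z,x)\geqslant-f(x,z)-(k_1+k_2)\|z-x\|^2\geqslant-sf(x,q)-(k_1+k_2)s^2\|q-x\|^2.$$
This is positive for small $s>0$.

(ii) By (f3), the sets $C(y)=\{x\in K:f(y,x)\leqslant-\gamma\|x-y\|^2\}$ are closed, convex and bounded, hence weakly compact. If $x$ is a convex combination of $y_1,\dots,y_r\in K$, then $f(x,y_j)\geqslant0$ for some $j$, so $x\in C(y_j)$. Fan's intersection lemma [9] gives a point $p\in\bigcap_yC(y)$. By (i), $p$ solves (EP). □

## 3. A switching algorithm and its asymptotic analysis

Assumption 1 is in force throughout this section.

**Algorithm 3.1** (Switching extragradient method)**.**

**Initialization:** Fix $x_{-1},x_0\in\mathbb E$, a constant $0\leqslant\theta<\sqrt5-2$, and positive step sizes with
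$$(T_1):\ \lambda_n\to0,\qquad(T_2):\ \sum_n\lambda_n=\infty.$$

**Step 1:** Select $i_n\in\{1,\dots,m\}$, put $w_n=x_n+\theta(x_n-x_{n-1})$, and compute
$$y_n=\arg\min_{y\in K}\{\lambda_nf_{i_n}(w_n,y)+\tfrac12\|w_n-y\|^2\}.$$

**Step 2:** Compute
$$x_{n+1}=\arg\min_{y\in K}\{\lambda_nf_{i_n}(y_n,y)+\tfrac12\|w_n-y\|^2\},$$
increase $n$ by one, and return to Step 1.

We call $\{i_n\}$ the *switching rule*, and we write $\Omega$ for the set of norm cluster points of $\{x_n\}$. Put
$$c=\frac\theta{1-\theta}\leqslant\frac13,\qquad\sigma_n=(1+c)\lambda_n,\qquad t_n=\sum_{j<n}\sigma_j,\qquad a_n=\|x_n-x_{n-1}\|,$$
$$E_n(z)=\|x_n-z\|^2+2c\langle x_n-z,x_n-x_{n-1}\rangle+\left(\tfrac56-c\right)a_n^2.$$
Young's inequality gives
$$\tfrac23\|x_n-z\|^2+\tfrac16a_n^2\leqslant E_n(z)\leqslant\tfrac43\left(\|x_n-z\|^2+a_n^2\right).\tag{3.1}$$

### 3.1. Arbitrary switching rules

**Lemma 3.2.** *There is $N_0$ such that, for all $n\geqslant N_0$ and $z\in K$, we have $\|w_n-y_n\|\leqslant2\|x_{n+1}-w_n\|$ and*
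$$E_{n+1}(z)\leqslant E_n(z)-\tfrac1{12}a_n^2-\tfrac1{24}\|y_n-x_n\|^2+2\sigma_nf_{i_n}(y_n,z).\tag{3.2}$$

*Proof.* Write $f=f_{i_n}$, $k=\max\{k_1,k_2\}$, $b=\|w_n-y_n\|$ and $b'=\|y_n-x_{n+1}\|$. Lemma 2.2 gives
$$\lambda_n\big(f(w_n,x_{n+1})-f(w_n,y_n)\big)\geqslant\langle w_n-y_n,x_{n+1}-y_n\rangle,$$
$$\lambda_n\big(f(y_n,z)-f(y_n,x_{n+1})\big)\geqslant\langle w_n-x_{n+1},z-x_{n+1}\rangle.\tag{3.3}$$
Adding these, using (f2) and expanding the inner products, we obtain
$$\|x_{n+1}-z\|^2\leqslant\|w_n-z\|^2-(1-2k\lambda_n)(b^2+b'^2)+2\lambda_nf(y_n,z).\tag{3.4}$$
The choice $z=y_n$ gives $(1-k\lambda_n)b'^2\leqslant k\lambda_nb^2$. Since $\lambda_n\to0$, for large $n$ we have $b\leqslant2\|x_{n+1}-w_n\|$ and
$$(1-2k\lambda_n)b^2\geqslant\tfrac56\|x_{n+1}-w_n\|^2+\tfrac1{12}b^2.$$

Put $h_n=\|x_n-z\|^2$. Then
$$\|w_n-z\|^2=h_n+\theta(h_n-h_{n-1})+\theta(1+\theta)a_n^2,$$
$$\|x_{n+1}-w_n\|^2\geqslant(1-\theta)a_{n+1}^2-\theta(1-\theta)a_n^2.$$
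Substitute these in (3.4) and divide by $1-\theta$:
$$(1+c)(h_{n+1}-h_n)\leqslant c(h_n-h_{n-1})+2ca_n^2-\tfrac56a_{n+1}^2-\tfrac1{12}b^2+2\sigma_nf(y_n,z).$$
Since $E_n(z)=h_n+c(h_n-h_{n-1})+\frac56a_n^2$ and $2c\leqslant\frac23$, this gives
$$E_{n+1}(z)\leqslant E_n(z)-\tfrac16a_n^2-\tfrac1{12}b^2+2\sigma_nf(y_n,z).$$
Finally, $\|y_n-x_n\|^2\leqslant2b^2+2a_n^2$. □

**Lemma 3.3.** *For every switching rule, $\{x_n\}$ is bounded, $a_n\to0$ and $y_n-x_n\to0$. There is a constant $C_0$ such that*
$$\|x_p-x_l\|\leqslant ca_l+C_0(t_p-t_l),\quad p\geqslant l\geqslant1.\tag{3.5}$$
*Moreover, uniformly for $z$ in bounded subsets of $K$, we have $E_n(z)-\|x_n-z\|^2\to0$ and*
$$E_{n+1}(z)\leqslant E_n(z)-\tfrac1{12}a_n^2+2\sigma_nf_{i_n}(x_n,z)+o(\sigma_n).\tag{3.6}$$

*Proof.* Fix $z\in K$, and let $p_i$ solve the $i$th problem. By Lemma 2.5(ii) and (f4), there are constants $C',C$ such that, for all $i$ and $y\in K$,
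$$f_i(y,z)\leqslant-\gamma\|y-p_i\|^2+C'(1+\|y\|)\leqslant C-\tfrac\gamma2\|y-z\|^2.$$
Also $\|y_n-z\|^2\geqslant\frac12\|x_n-z\|^2-\|y_n-x_n\|^2$. Once $\gamma\sigma_n\leqslant\frac1{24}$, (3.1) and (3.2) therefore give
$$E_{n+1}(z)\leqslant\left(1-\tfrac38\gamma\sigma_n\right)E_n(z)+2C\sigma_n.$$
By Lemma 2.3 and (3.1), $\{x_n\}$ is bounded. By Lemma 3.2, so is $\{y_n\}$.

For $n\geqslant1$, take $z=x_n$ in (3.3) and use (f4). This gives $a_{n+1}^2-\theta a_na_{n+1}\leqslant C_0\lambda_na_{n+1}$, so
$$a_{n+1}\leqslant\theta a_n+C_0\lambda_n.$$
Thus $a_n\to0$, and summation gives (3.5). Lemma 3.2 now gives $y_n-x_n\to0$. The last assertions follow from the definition of $E_n$, (3.2) and (f4). □

The next lemma says that every point of $K$ behaves almost like a common solution, when tested against bounded points that are weakly close to it.

**Lemma 3.4.** *Let $x\in K$ and $\varepsilon,R>0$. There is a weak neighbourhood $U$ of $x$ such that*
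$$f_i(y,x)\leqslant\varepsilon-\gamma\|y-x\|^2$$
*for all $i$ and all $y\in K\cap U$ with $\|y\|\leqslant R$.*

*Proof.* The family is finite, so it suffices to treat one index $i$. If $x$ solves the $i$th problem, take $U=\mathbb E$.

Otherwise, Lemma 2.5(i) gives $z\in K$, as close to $x$ as we wish, with $f_i(z,x)>0$. Let $\xi$ be a subgradient of $f_i(z,\cdot)$ at $x$, and put
$$U=\{y:|\langle\xi,y-x\rangle|<f_i(z,x)\}.$$
For $y\in K\cap U$ we have $f_i(z,y)>0$, and hence $f_i(y,z)\leqslant-\gamma\|y-z\|^2$. If $z$ was chosen close enough to $x$, then (f4) gives the claim for $\|y\|\leqslant R$. □

**Theorem 3.5.** *For every switching rule, the sequence $\{x_n\}$ of Algorithm 3.1 is relatively compact in norm. Its cluster set $\Omega$ is nonempty, compact and connected.*

*Proof.* Closed balls in the closed linear span of $\{x_n\}$ are weakly compact and weakly metrizable. Hence the pairs $(x,r)$ such that $x_{n_j}\rightharpoonup x$ and $\|x_{n_j}\|^2\to r$ along some subsequence form a nonempty compact set in the weak topology. The upper semicontinuous function $r-\|x\|^2$ attains its maximum $\delta$ on this set. Choose a corresponding subsequence, so that
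$$x_{n_j}\rightharpoonup x\in K,\qquad\|x_{n_j}-x\|^2\to\delta.$$

Suppose that $\delta>0$. Take $U$ from Lemma 3.4, with $\varepsilon=\gamma\delta/4$ and $R>\sup_n\|x_n\|$. For $T>0$, let $l_j$ be the largest index with $t_{n_j}-t_{l_j}\geqslant T$. Then $l_j\to\infty$ and $t_{n_j}-t_{l_j}\to T$. By (3.5),
$$\max_{l_j\leqslant n\leqslant n_j}\|x_n-x_{n_j}\|\leqslant C_0T+o(1).\tag{3.7}$$
If $T$ is small and $j$ is large, all these $x_n$ lie in $U$ and satisfy $\|x_n-x\|^2\geqslant3\delta/4$. Therefore $f_{i_n}(x_n,x)\leqslant-\gamma\delta/2$ for these $n$. Summing (3.6) with $z=x$, we obtain
$$\delta\leqslant\liminf_j\|x_{l_j}-x\|^2-\gamma\delta T.\tag{3.8}$$

Pass to a subsequence along which $x_{l_j}\rightharpoonup x'$ and $\|x_{l_j}\|^2\to r'$. By (3.7), $\|x'-x\|\leqslant C_0T$. The maximality of $\delta$ gives
$$\lim_j\|x_{l_j}-x\|^2=r'-\|x'\|^2+\|x'-x\|^2\leqslant\delta+C_0^2T^2.$$
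Together with (3.8), this yields $\gamma\delta\leqslant C_0^2T$ for all small $T$, a contradiction.

Thus $\delta=0$, and every subsequence has a norm-convergent subsequence. The set $\Omega$ is connected because $a_n\to0$. □

The family must be finite here. For the operators $x\mapsto x-e_i$, with $\{e_i\}$ an infinite orthonormal sequence, using each member long enough brings the iterates close to every $e_i$.

**Theorem 3.6.** *Fix the starting points and parameters of Algorithm 3.1.*

(i) *If $\{x_n\}$ converges for some switching rule, its limit belongs to $\mathcal P$.*

(ii) *Let $\{z_n\}\subset\mathcal P$ be bounded, with $\|z_{n+1}-z_n\|=o(\lambda_n)$. For $n\geqslant1$, select any $i_n$ with $f_{i_n}(z_n,x_n)\geqslant0$. Then $x_n-z_n\to0$.*

*In particular, the set of all possible limits is exactly $\mathcal P$.*

*Proof.* (i) If $x_n\to x\notin\mathcal P$, there is $z\in K$ with $\max_if_i(x,z)<0$. Then (f4), (3.6) and $(T_2)$ force $E_n(z)\to-\infty$, contrary to (3.1).

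(ii) Such an index exists because $z_n\in\mathcal P$ and $x_n\in K$. It satisfies $f_{i_n}(x_n,z_n)\leqslant-\gamma\|x_n-z_n\|^2$. Put $F_n=E_n(z_n)$. By boundedness, $E_{n+1}(z_{n+1})-E_{n+1}(z_n)=o(\sigma_n)$. So (3.1) and (3.6) give, for large $n$,
$$F_{n+1}\leqslant\left(1-\tfrac32\gamma\sigma_n\right)F_n+o(\sigma_n).$$
Lemma 2.3 gives $F_n\to0$. Constant sequences $z_n$ yield the last assertion. □

The rule in (ii) uses the target. It shows which points are attainable, and is not a method for finding an unknown point of $\mathcal P$.

### 3.2. Balanced switching rules

Let $\chi_i(t)=1$ if $t_n\leqslant t<t_{n+1}$ and $i_n=i$, and let $\chi_i(t)=0$ otherwise.

**Definition 3.7.** A switching rule is *balanced* if there are weights $\alpha_i\geqslant0$, with $\sum_i\alpha_i=1$, such that
$$\lim_{s\to\infty}\int_s^{s+T}\chi_i(t)\,dt=\alpha_iT\quad\text{for all }i\text{ and }T>0.$$

The *cyclic order* $i_n=1+(n\bmod m)$ is balanced whenever $\{\lambda_n\}$ is nonincreasing. Indeed, Abel's inequality gives
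$$\Big|\sum_{n=l}^p\sigma_n\big(\mathbf 1_{\{i_n=i\}}-\tfrac1m\big)\Big|\leqslant\sigma_l.$$
This covers all six step-size sequences tested in [18]. If $\sum\lambda_n^2<\infty$, independent and identically distributed indices are almost surely balanced, by martingale convergence.

**Assumption 2.** We have $\Omega\subset\operatorname{int}K$. Moreover, the partial gradients $g_i(x,y)=\nabla_yf_i(x,y)$ exist and are of class $C^1$ on a neighbourhood of $\{(x,x):x\in\Omega\}$.

Under this assumption, the operators $G_i(x)=g_i(x,x)$ are of class $C^1$ near $\Omega$. For a balanced rule, put $\bar G=\sum_i\alpha_iG_i$, and let $\varphi^t$ be the local flow of $\dot x=-\bar G(x)$.

Put $u_n=x_n+c(x_n-x_{n-1})$, and let $u(t)$ be the piecewise affine path with $u(t_n)=u_n$. By Lemma 3.3 and Theorem 3.5, this path has relatively compact range, and its cluster set at infinity is $\Omega$.

**Lemma 3.8.** *Under Assumption 2, every switching rule satisfies*
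$$\dot u(t)=-\sum_i\chi_i(t)G_i(u(t))+o(1)\quad(t\to\infty,\ t\notin\{t_n\}).\tag{3.9}$$
*If the rule is balanced, then $\varphi^t(\Omega)=\Omega$ for all $t\in\mathbb R$.*

*Proof.* For large $n$, the minimizer $x_{n+1}$ is interior to $K$, so $x_{n+1}-w_n=-\lambda_ng_{i_n}(y_n,x_{n+1})$. Hence
$$u_{n+1}-u_n=(1+c)(x_{n+1}-w_n)=-\sigma_ng_{i_n}(y_n,x_{n+1}).$$
For $t\in[t_n,t_{n+1}]$, the points $y_n$, $x_{n+1}$ and $u(t)$ approach one another and the compact set $\Omega$. Continuity of the $g_i$ gives (3.9).

Let $x\in\Omega$, and choose $s_j\to\infty$ with $u(s_j)\to x$. By (3.9) and the Arzelà–Ascoli theorem, a subsequence of $u(s_j+\cdot)$ converges locally uniformly to a path $\zeta:\mathbb R\to\Omega$ with $\zeta(0)=x$.

For a balanced rule, $\chi_i(s_j+\cdot)\to\alpha_i$ when integrated against step functions on bounded intervals. The same then holds against continuous $\mathbb E$-valued functions. Integrating (3.9) and passing to the limit gives
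$$\zeta(t)=x-\int_0^t\bar G(\zeta(s))\,ds.$$
Thus the complete orbit of every point of $\Omega$ lies in $\Omega$. □

From now on, put
$$D=1+\frac{k_1+k_2}\gamma.$$

**Lemma 3.9.** *Under Assumption 2, for every $i$, every $x\in\Omega$ and every subspace $F$ of dimension $j\geqslant1$,*
$$\operatorname{tr}_FG_i'(x)\geqslant\gamma(j-D).$$

*Proof.* We omit the index $i$. Let $v$ be a unit vector, and let $s>0$ be small.

Apply (f2) to the points $x-sv$, $x$, $x+sv$:
$$\begin{aligned}(k_1+k_2)s^2&\geqslant f(x-sv,x+sv)-f(x-sv,x)-f(x,x+sv)\\&=s\int_0^1\langle g(x-sv,x+\tau sv)-g(x,x+\tau sv),v\rangle\,d\tau\\&=-s^2\langle\partial_1g(x,x)v,v\rangle+o(s^2).\end{aligned}$$
Convexity gives $\langle\partial_2g(x,x)v,v\rangle\geqslant0$. Since $G'(x)=\partial_1g(x,x)+\partial_2g(x,x)$, we conclude that
$$\langle G'(x)v,v\rangle\geqslant-(k_1+k_2).\tag{3.10}$$

Suppose now that $v\perp G(x)$, and put $y=x+sv$. Then $f(x,y)\geqslant\langle G(x),y-x\rangle=0$. Therefore $\langle G(y),x-y\rangle\leqslant f(y,x)\leqslant-\gamma s^2$, that is, $\langle G(y)-G(x),v\rangle\geqslant\gamma s$. Letting $s\to0$ gives
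$$\langle G'(x)v,v\rangle\geqslant\gamma.\tag{3.11}$$

The subspace $F$ has an orthonormal basis in which at least $j-1$ vectors are orthogonal to $G(x)$. Apply (3.11) to $j-1$ of them and (3.10) to the remaining one. The trace is at least $(j-1)\gamma-(k_1+k_2)=\gamma(j-D)$. □

The basis in this proof depends on $i$, but the trace does not depend on the basis. The inequality therefore passes to every average of the $G_i$.

**Theorem 3.10.** *Let Assumptions 1 and 2 hold, and let the switching rule be balanced. Then the cluster set of Algorithm 3.1 satisfies*
$$\overline{\dim}_B\,\Omega\leqslant1+\frac{k_1+k_2}\gamma.$$

*Proof.* Fix $t$ with $\gamma t>\log18$. Let $x\in\Omega$, and let $A$ be the derivative of $\varphi^t$ at $x$. By Lemmas 3.8 and 3.9, we have $\operatorname{tr}_F\bar G'\geqslant\gamma(\dim F-D)$ along the orbit of $x$. Lemma 2.4 shows that $A$ multiplies $j$-dimensional volumes by at most $e^{\gamma(D-j)t}$.

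We first cover $A(\mathbb B)$, where $\mathbb B$ is the closed unit ball. Put $r=4e^{-\gamma t}$, and let $Y\subset A(\mathbb B)$ be a finite set with mutual distances greater than $2r$. There is a finite-dimensional subspace $F$ with $Y\subset A(\mathbb B\cap F)$. This image is an ellipsoid whose semi-axes $s_1\geqslant s_2\geqslant\cdots$ satisfy
$$s_1\cdots s_j\leqslant e^{\gamma(D-j)t}.$$

Let $j$ be the number of semi-axes exceeding $r/2$. If $j=0$, then $|Y|\leqslant1$. Otherwise, project orthogonally onto the span of these $j$ axes. Each point of $Y$ moves by at most $r/2$, so the projected points have mutual distances greater than $r$. The $j$-dimensional balls of radius $r/2$ around them are disjoint and lie in the projected ellipsoid dilated by $2$. Comparing volumes,
$$|Y|\leqslant(4/r)^js_1\cdots s_j\leqslant e^{\gamma Dt}.$$
Taking $Y$ maximal, we cover $A(\mathbb B)$ by at most $e^{\gamma Dt}$ balls of radius $8e^{-\gamma t}$.

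The map $\varphi^t$ is of class $C^1$ near the compact set $\Omega$. Hence there is $\delta_0>0$ such that
$$\|\varphi^t(y)-\varphi^t(x)-(\varphi^t)'(x)(y-x)\|\leqslant e^{-\gamma t}\|y-x\|$$
for all $x\in\Omega$ and $\|y-x\|\leqslant\delta_0$. So the image of a ball of radius $\delta\leqslant\delta_0$, centred in $\Omega$, is covered by at most $e^{\gamma Dt}$ balls of radius $9e^{-\gamma t}\delta$.

Discard the balls that miss $\Omega$. Move the centres of the others into $\Omega$, doubling the radius. Since $\varphi^t(\Omega)=\Omega$, we obtain
$$N(18e^{-\gamma t}\delta)\leqslant e^{\gamma Dt}N(\delta),\quad0<\delta\leqslant\delta_0.$$
Iteration and the monotonicity of $N$ give
$$\overline{\dim}_B\,\Omega\leqslant\frac{\gamma Dt}{\gamma t-\log18}.$$
Let $t\to\infty$. □

**Note:** Let $f_i(x,y)=\langle G_i(x),y-x\rangle$, with $G_i$ $L$-Lipschitz on $\mathbb E$. Then (f2)–(f4) hold with $k_1=k_2=L/2$, and $g_i(x,y)=G_i(x)$. Writing $P_K$ for the metric projection, we obtain the following result.

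**Corollary 3.11.** *Let $G_1,\dots,G_m:\mathbb E\to\mathbb E$ be $L$-Lipschitz, and $\gamma$-strongly pseudomonotone on $K$. With $w_n$ and the parameters of Algorithm 3.1, let*
$$y_n=P_K\big(w_n-\lambda_nG_{i_n}(w_n)\big),\qquad x_{n+1}=P_K\big(w_n-\lambda_nG_{i_n}(y_n)\big).$$
*Then $\{x_n\}$ is relatively compact. If the rule is balanced, the $G_i$ are of class $C^1$, and $\Omega\subset\operatorname{int}K$ (for instance, if $K=\mathbb E$), then $\overline{\dim}_B\,\Omega\leqslant1+L/\gamma$.*

## 4. Examples and sharpness

All the examples are variational inequalities, as in Corollary 3.11.

### 4.1. Families with a prescribed average

**Lemma 4.1.** *Let $d\geqslant2$ and $\kappa>d-1$. Let $K$ be the closed unit ball of $\mathbb R^d$, and let $V$ be a compactly supported $C^1$ vector field on $\mathbb R^d$. There are $\varepsilon>0$ and $d+1$ operators of class $C^1$ whose arithmetic mean is $\varepsilon V$. They are $L$-Lipschitz on $\mathbb R^d$ and $\gamma$-strongly pseudomonotone on $K$, with $L/\gamma<\kappa$.*

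*Proof.* Let $e_1,\dots,e_{d+1}$ be the vertices of a regular simplex inscribed in the unit sphere. Then
$$\sum_ie_i=0,\qquad\sum_i\langle x,e_i\rangle e_i=\frac{d+1}dx.$$
Fix a small $\eta>0$ and put $M=3d/\eta$. Choose $\varepsilon$ so that $\varepsilon V$ is $\eta$-Lipschitz and bounded by $1$. Define
$$G_i(x)=x-d\langle x,e_i\rangle e_i+Me_i+\varepsilon V(x).\tag{4.1}$$
The mean of these operators is $\varepsilon V$. Each is Lipschitz with constant $L=d-1+\eta$, and $\|G_i(x)-Me_i\|\leqslant d$ on $K$.

Let $x,y\in K$ and $v=y-x$, and suppose that $\langle G_i(x),v\rangle\geqslant0$. We have
$$\langle G_i(y),v\rangle\geqslant\langle G_i(x),v\rangle+(1-\eta)\|v\|^2-d\langle e_i,v\rangle^2.$$
If $|\langle e_i,v\rangle|\leqslant\eta\|v\|$, the right-hand side is at least $(1-\eta-d\eta^2)\|v\|^2$. Otherwise, since $\|v\|\leqslant2$,
$$\langle G_i(x),v\rangle=|\langle G_i(x),v\rangle|\geqslant(M\eta-d)\|v\|\geqslant d\|v\|^2,$$
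and the right-hand side is at least $(1-\eta)\|v\|^2$.

Thus we may take $\gamma=1-\eta-d\eta^2$. Finally, $L/\gamma\to d-1$ as $\eta\to0$. □

**Theorem 4.2.** *Let $d\geqslant2$ and $\kappa>d-1$. There is a family of $d+1$ affine operators on the unit ball $K$ of $\mathbb R^d$, with $L/\gamma<\kappa$, that has the following property. For all starting points and parameters of Algorithm 3.1, every nonempty compact connected set $\Gamma\subset\operatorname{int}K$ is the cluster set of a balanced rule.*

*In particular, dimension $d$ occurs with $1+L/\gamma$ arbitrarily close to $d$.*

*Proof.* Use (4.1) with $V=0$ and with $\eta$ so small that also $M>d\sqrt{d+1}$. Since $\sum_iG_i=0$, we have $\mathcal P=K$.

For each $j\geqslant1$, choose a closed polygon based at a fixed point of $\Gamma$. We require that its vertices lie in $\Gamma$, that its edges are shorter than $1/j$, and that it passes within $1/j$ of every point of $\Gamma$. This is possible because $\Gamma$ is compact and connected. Traverse these polygons successively, the $j$th at speed $1/j$, and pause for one unit of time after each.

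The resulting path $z(t)$ lies in $K$, has speed tending to zero, and has cluster set $\Gamma$. Theorem 3.6(ii), with $z_n=z(t_n)$, gives a rule for which $u(t)-z(t)\to0$. Hence $\Omega=\Gamma$.

It remains to show that this rule is balanced. Fix $T>0$, and put
$$\tau_i(s)=\int_s^{s+T}\chi_i(t)\,dt-\frac T{d+1}.$$
As $s\to\infty$, we have $u(s+t)-z(s)\to0$ uniformly for $t\in[0,T]$. Integrating (3.9) and using $\sum_iG_i=0$, we get
$$\sum_i\tau_i(s)G_i(z(s))\to0.$$
Since $\sum_i\tau_i=0$, we have $\|\sum_i\tau_ie_i\|^2=(1+1/d)\|\tau\|^2$. Consequently
$$\Big\|\sum_i\tau_iG_i(z(s))\Big\|\geqslant\big(M-d\sqrt{d+1}\big)\|\tau\|,$$
and $\tau(s)\to0$. For the last assertion, take $\Gamma$ to be a ball. □

Theorem 3.10 fails without the balance condition. For $G_i(x)=x-p_i$ on $K=\mathbb R^{m-1}$, with affinely independent points $p_i$, we have $D=2$ and $\mathcal P\supset\operatorname{conv}\{p_i\}$. The path construction above makes this $(m-1)$-dimensional simplex a cluster set.

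### 4.2. The cyclic order

**Lemma 4.3.** *Let $\mathbb E$ be finite-dimensional, let the operators of Corollary 3.11 be of class $C^1$, and let $\bar G$ be their arithmetic mean. Let $\Gamma\subset\operatorname{int}K$ be a nonempty compact, invariant, asymptotically stable set of $\dot x=-\bar G(x)$, in which every orbit is dense. Use the cyclic order, nonincreasing steps, and $x_{-1}=x_0\in\Gamma$. If $\lambda_0$ is small enough, then $\Omega=\Gamma$.*

*Proof.* Choose $\rho>0$ so that the closed $3\rho$-neighbourhood $Q$ of $\Gamma$ lies in $\operatorname{int}K$ and in the basin of attraction. Choose $\rho'\in(0,\rho)$ and $T>0$ so that orbits starting within $\rho'$ of $\Gamma$ stay within $\rho$ of it, and are within $\rho'/2$ of it at all times $t\geqslant T$.

Consider the recursion without projections. We show by induction that $u_n\in Q$ for all $n$. The constants below depend only on the operators, $Q$ and $T$.

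Suppose that $u_0,\dots,u_n\in Q$. Induction on the inequality $a_{j+1}\leqslant\theta a_j+\lambda_j\|G_{i_j}(y_j)\|$ shows that $a_j$, $\|x_j-u_j\|$ and $\|y_j-u_j\|$ are $O(\lambda_0)$ for $j\leqslant n$. The operators
$$S_j=\sum_{l<j}(G_{i_l}-\bar G)$$
are periodic in $j$, hence uniformly Lipschitz and uniformly bounded near $Q$. Put $\tilde u_j=u_j+\sigma_jS_j(u_j)$. From $u_{j+1}=u_j-\sigma_jG_{i_j}(y_j)$ we get
$$\tilde u_{j+1}=\tilde u_j-\sigma_j\bar G(\tilde u_j)+O(\lambda_0\sigma_j)+O(\sigma_j-\sigma_{j+1}).$$
The steps are nonincreasing, so the errors add up to $O(\lambda_0)$ over any time interval of length at most $T+1$. The discrete Gronwall inequality gives
$$\|u_p-\varphi^{t_p-t_l}(u_l)\|\leqslant C\lambda_0\quad\text{for }l\leqslant p\leqslant n+1,\ t_p-t_l\leqslant T+1.$$

Take $\lambda_0$ so small that $C\lambda_0<\rho'/2$ and $\sigma_0\leqslant1$. Divide time, at points $t_l$, into successive intervals of length between $T$ and $T+1$. At the start of each interval reached so far, $u_l$ is within $\rho'$ of $\Gamma$. Hence $u_{n+1}$ is within $2\rho$ of $\Gamma$, which completes the induction.

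For small $\lambda_0$, all $x_n$ and $y_n$ then lie in $Q$, so the projections are indeed inactive. By Lemma 3.8, $\Omega=\varphi^t(\Omega)\subset\varphi^t(Q)$ for all $t\geqslant0$. Attraction is uniform on $Q$, so $\Omega\subset\Gamma$. Since $\Omega$ is nonempty, closed and invariant, it equals $\Gamma$. □

**Theorem 4.4.** *Fix $\theta$ and a nonincreasing step-size sequence as in Algorithm 3.1, and use the cyclic order.*

(i) *For $d\geqslant2$ and $\kappa>d-1$, there are $d+1$ operators of class $C^1$ on the unit ball of $\mathbb R^d$, with $L/\gamma<\kappa$, and starting points for which $\Omega$ is a smooth torus of dimension $d-1$.*

(ii) *For every $q\geqslant1$, there are two smooth, Lipschitz, strongly pseudomonotone operators on a Euclidean space $K=\mathbb E$ of dimension $2q$, and starting points for which $\Omega$ is a smooth torus of dimension $q$.*

*Proof.* Multiplying all operators by a small positive constant is equivalent to shrinking all steps, and it preserves $L/\gamma$. So it suffices to verify the hypotheses of Lemma 4.3 on the averaged flow.

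(i) Embed the torus $\mathbb T^{d-1}$ smoothly in the open unit ball, with a tubular neighbourhood carrying coordinates $(\vartheta,s)\in\mathbb T^{d-1}\times(-1,1)$. Choose a smooth compactly supported field $V$ such that, near the torus, the equation $\dot x=-V(x)$ reads
$$\dot\vartheta=\omega,\qquad\dot s=-s,$$
where the components of $\omega$ are rationally independent. The torus is asymptotically stable, and every orbit in it is dense. Now apply Lemma 4.1.

(ii) Identify $\mathbb R^{2q}$ with $\mathbb C^q$, and choose rationally independent $\omega_1,\dots,\omega_q>0$. Put
$$Jz=(\sqrt{-1}\,\omega_jz_j)_j,\qquad b=(1,\dots,1),\qquad\ell(z)=\sum_j\operatorname{Re}z_j,\qquad Az=-Jz+\ell(z)b.$$

Along $\dot z=-Az$ we have $\frac d{dt}\sum_j|z_j|^2=-2\ell(z)^2$. A solution with $\ell(z)\equiv0$ solves $\dot z=Jz$. It must vanish, because the functions $\cos\omega_jt$ and $\sin\omega_jt$ are linearly independent. By LaSalle's principle, the origin is asymptotically stable. Lyapunov's theorem for linear systems therefore provides an inner product in which $A$ is strongly monotone. Let $\mathbb E$ be $\mathbb R^{2q}$ with this inner product.

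Next we use a damping feedback of Jurdjevic–Quinn type [14]. Put
$$W(z)=\tfrac14\sum_j(1-|z_j|^2)^2,\qquad\nu(z)=\sum_j(1-|z_j|^2)\operatorname{Re}z_j.$$
Let $h$ be a smooth compactly supported function equal to $-\ell-\nu$ near $\{W\leqslant1/8\}$. For $M>2\sup|h|$, define
$$G_\pm(z)=\Big(1\pm\frac{h(z)}M\Big)(Az\pm Mb).$$
These operators are smooth and Lipschitz. Each is a strongly monotone affine map multiplied by a function that is at least $1/2$, so each is strongly pseudomonotone.

Their mean is $Az+h(z)b$. On $\{W\leqslant1/8\}$, the averaged equation is therefore
$$\dot z=Jz+\nu(z)b,\qquad\text{and}\qquad\frac d{dt}W(z)=-\nu(z)^2.$$
No coordinate $z_j$ vanishes on this set. If a solution in it has $\nu(z)\equiv0$, then it solves $\dot z=Jz$, and the same linear independence gives $|z_j|=1$ for all $j$.

By LaSalle's principle, the torus $\{W=0\}$ is asymptotically stable. The flow on it is $\dot z=Jz$, so every orbit in it is dense. □

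## 5. Conclusion

When the inertial extragradient method of [18] switches among finitely many problems satisfying Assumption 1, it need not converge, but its iterates remain relatively compact in norm. For balanced rules and smooth interior cluster sets, the constants $\gamma,k_1,k_2$, which the method never uses, bound the dimension of its long-run behaviour by $1+(k_1+k_2)/\gamma$. This bound is sharp at every integer value $d\geqslant2$, and no bound in terms of the number of problems alone is possible.

We have not proved a dimension bound for nonsmooth families or for cluster sets that meet the boundary of $K$. For the cyclic order with nonincreasing steps and $L/\gamma$ just above $d-1$, our example has dimension $d-1$, while the upper bound is just above $d$. That gap remains open.
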